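\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bvarphi}{\boldsymbol{\varphi}}

\begin{document}

\title[FineMorphs minimizers]{FineMorphs minimizers: a short existence proof through trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short, self-contained proof is given that the training problem of the FineMorphs regression model of Lohr and Younes has a minimizer, with or without sub-Riemannian constraints. The trajectories of the data are taken as unknowns. The biases then disappear, each module can be centered independently of the others, and one passage to the limit in an integral equation replaces the weak continuity theorem for flows. Two counterexamples delimit the statement: continuity of the constraints must refer to convergence on compact sets, and subset training can fail to have a minimizer when control points collide.
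\end{abstract}

\maketitle

\section{Introduction}

We present a short proof of the existence theorem for FineMorphs, the regression model of \citet{LY}. In this model, a predictor alternates affine maps with diffeomorphisms, and training minimizes the sum of a kinetic energy, a ridge penalty and a loss. The theorem states that the infimum is attained when the norms defining the energy are translation invariant.

Recall that the direct method needs a bounded minimizing sequence and constraints that survive a weak limit. Neither is immediate here. The biases of the affine maps are not penalized, and each diffeomorphism depends nonlinearly on a vector field through an ordinary differential equation (ODE).

Existence results for diffeomorphic matching go back to \citet{DGM} and \citet{Trouve}. Their usual basis is a continuity theorem: if the vector fields converge weakly, their flows converge uniformly on compact sets (see \citet[Chapter 8]{YounesBook} for an account). Treating state and control as joint unknowns is classical in optimal control \citep{Filippov}, and was applied to a single constrained deformation of a fixed shape in \citet[Theorem 1]{ATTY}. Recent existence proofs continue to go through weak continuity of the flow or of the endpoint map \citep{PT,MGK}. Kernel flows were developed as learning models in \citet{YounesDL} and \citet{Owhadi}, and more recently in \citet{CM}.

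The closest work is Appendix A of \citet{LY}, which is the only earlier proof we know for affine-diffeomorphic sequences. (All our references are to its arXiv version.) It moves the biases to the last layer by a recursion, quotes the continuity theorem, bounds the remaining bias separately, and then studies projection operators on spaces of time-dependent fields. We keep two of its ideas: translation invariance is what restores compactness, and a linear constraint can be tested against orthogonal vectors.

In this paper, we simplify the argument in three ways. First, we describe the affine maps by their action on differences of data points. No bias is left to transport or to bound, and translating one module has no effect on the others. Second, we take limits of finitely many curves rather than of flows, so that neither the continuity theorem nor a Gr\"onwall estimate is needed. Third, we obtain the sub-Riemannian case by following one extra particle and using one test vector. The whole proof consists of Section \ref{sec:forward} and the first three parts of Appendix \ref{app:existence}.

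Two assertions in \citet{LY} are false in their broadest reading. They concern the topology in the continuity hypothesis and the application to subset training. We state the valid versions in Sections \ref{sec:objective} and \ref{sec:subset}, and give counterexamples to the broader ones in Appendix \ref{app:examples}. The existence proof does not use that appendix.

\section*{Notation}

The training predictors are $x_1,\dots,x_N\in\R^{d_X}$, with responses $y_1,\dots,y_N\in\R^{d_Y}$. The linear maps $\iota_s$ and $\pi_r$ append $s$ zeros to a vector and delete its last $r$ entries, respectively. We write $\|\cdot\|$ for Euclidean and Frobenius norms, and $\|\cdot\|_\infty$ for the supremum norm. A vector $b$ acts on vector fields $f$ and on diffeomorphisms $\psi$ by
\[
(b\cdot f)(x)=f(x+b),\qquad (b\cdot\psi)(x)=\psi(x+b)-b .
\]
It acts on a time-dependent field at each time. For a configuration $\zeta=(\zeta_1,\dots,\zeta_N)$, we let $\zeta-b=(\zeta_1-b,\dots,\zeta_N-b)$.

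\section{Model}\label{sec:model}

Fix dimensions $d_0,\dots,d_{m+1}$, with $d_0=d_X+s$ and $d_{m+1}=d_Y+r$. For $q=1,\dots,m$, let $V_q$ be a Hilbert space continuously embedded in $C^1_0(\R^{d_q},\R^{d_q})$. There is then a constant $C$ such that
\begin{equation}\label{eq:embed}
\|f(x)\|\le C\|f\|_{V_q},\qquad \|f(x)-f(x')\|\le C\|f\|_{V_q}\|x-x'\|
\end{equation}
for all $f\in V_q$. Let $\cH_q=L^2([0,1],V_q)$. A \emph{trajectory} of $v\in\cH_q$ is a continuous curve $z$ satisfying
\begin{equation}\label{eq:traj}
z(t)=z(0)+\int_0^t v(\tau)(z(\tau))\,d\tau,\qquad t\in[0,1].
\end{equation}
By the Cauchy--Lipschitz theorem, exactly one trajectory starts at each point $x$, and it defines the flow $\bvarphi_v(t)(x)$. The maps $\bvarphi_v(t)$ are diffeomorphisms, and the group they form is denoted $\mathrm{Diff}_{V_q}$.

Given fields $v_q\in\cH_q$ and affine maps $A_q(x)=M_qx+b_q$ from $\R^{d_q}$ to $\R^{d_{q+1}}$, $q=0,\dots,m$, the predictions of the model are
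\[
\hat y_k=\pi_r\big(A_m\circ\bvarphi_{v_m}(1)\circ A_{m-1}\circ\cdots\circ\bvarphi_{v_1}(1)\circ A_0(\iota_s(x_k))\big).
\]
We refer to the flow of $v_q$ as module $q$.

\section{Objective Function}\label{sec:objective}

For $\lambda,\sigma>0$ and losses $\Gamma_k:\R^{d_Y}\to\R$, training minimizes
\begin{equation}\label{eq:G}
G=\sum_{q=1}^m\|v_q\|_{\cH_q}^2+\lambda\sum_{q=0}^m\|M_q\|^2+\frac1{\sigma^2}\sum_{k=1}^N\Gamma_k(\hat y_k)
\end{equation}
over all $v_q$, $M_q$ and $b_q$. The hypotheses are those of \citet{LY}.
\begin{enumerate}[label=(H\arabic*),wide]
\item For every $b\in\R^{d_q}$, the map $f\mapsto b\cdot f$ is an isometry of $V_q$.
\item Each $\Gamma_k$ is continuous, non-negative, and tends to infinity at infinity.
\end{enumerate}

\medskip
\noindent\emph{Under \textup{(H1)} and \textup{(H2)}, $G$ has a minimizer.}
\medskip

In the sub-Riemannian problem, a closed subspace $W_q(\psi,\zeta)$ of $V_q$, with orthogonal projection $P_q(\psi,\zeta)$, is given for each $\psi\in\mathrm{Diff}_{V_q}$ and $\zeta\in(\R^{d_q})^N$. If $\zeta^q$ is the configuration of the data on entering module $q$, one requires
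\begin{equation}\label{eq:constraint}
v_q(t)\in W_q(\bvarphi_{v_q}(t),\zeta^q)\quad\text{for almost every }t,\qquad q=1,\dots,m.
\end{equation}
The subspaces are subject to two further hypotheses.
\begin{enumerate}[label=(HS\arabic*),wide]
\item $b\cdot W_q(\psi,\zeta)=W_q(b\cdot\psi,\zeta-b)$ for every $b\in\R^{d_q}$.
\item For each $f\in V_q$, the map $(\psi,\zeta)\mapsto P_q(\psi,\zeta)f$ is continuous, where diffeomorphisms converge uniformly on compact sets.
\end{enumerate}

\medskip
\noindent\emph{Under \textup{(H1)}, \textup{(H2)}, \textup{(HS1)} and \textup{(HS2)}, $G$ has a minimizer subject to \eqref{eq:constraint}.}
\medskip

Both statements are proved in Appendix \ref{app:existence}. The original wording of (HS2) says ``uniform convergence'' without mentioning compact sets. The original proof also needs the reading adopted here, since weak convergence does not make flows converge uniformly on all of $\R^{d_q}$: a field translated to infinity tends weakly to zero, while its flow stays at a fixed uniform distance from the identity. If (HS2) is assumed only for uniform convergence on the whole space, the conclusion itself fails, as shown in Appendix \ref{app:examples}.

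\section{Forward States}\label{sec:forward}

Let $z_k^q$ be the trajectory of the $k$th data point in module $q$, and write
\[
\zeta_k^q=z_k^q(0),\qquad \xi_k^q=z_k^q(1),\qquad \xi_k^0=\iota_s(x_k).
\]
Biases cancel in differences, so that, for all $k$ and $q=1,\dots,m$,
\begin{equation}\label{eq:link}
\zeta_k^q-\zeta_1^q=M_{q-1}(\xi_k^{q-1}-\xi_1^{q-1}),\qquad
\hat y_k-\hat y_1=\pi_r\big(M_m(\xi_k^m-\xi_1^m)\big).
\end{equation}
Conversely, \eqref{eq:link} says that $\zeta_k^q-M_{q-1}\xi_k^{q-1}$ and $\hat y_k-\pi_r(M_m\xi_k^m)$ do not depend on $k$, and these vectors can be taken as $b_{q-1}$ and $\pi_r(b_m)$.

Training is therefore the same as minimizing \eqref{eq:G} over fields $v_q$, matrices $M_q$, curves $z_k^q$ and vectors $\hat y_k$, such that each $z_k^q$ is a trajectory of $v_q$ and \eqref{eq:link} holds. We call such a family \emph{feasible}.

\section{Subset Training}\label{sec:subset}

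Let $K_q$ be the reproducing kernel of $V_q$. Subset training uses the first $N_S\le N$ data points as control points, and restricts $v_q\in\cH_q$ to the form
\begin{equation}\label{eq:subset}
v_q(t)=\sum_{l=1}^{N_S}K_q(\cdot,z_l^q(t))\,a_l^q(t)
\end{equation}
with measurable coefficients. This is \eqref{eq:constraint} for the space $W_q(\psi,\zeta)$ spanned by the columns of $K_q(\cdot,\psi(\zeta_l))$, $l\le N_S$.

Existence for this problem is asserted in \citet{LY}, where (HS2) is checked at distinct control points by inverting the Gram matrix. However, the matrices $M_q$ can merge control points, and the dimension of $W_q$ then drops. Appendix \ref{app:examples} shows that there may be no minimizer, even for a Gaussian kernel and squared error. Under (H1) and (H2), we verify at the end of Appendix \ref{app:existence} that a minimizer exists in each of the following cases, the first being the one that the original verification covers.
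\begin{enumerate}[label=(\roman*)]
\item Gram matrices at distinct points are invertible, and along some minimizing sequence the control points enter each module at mutual distances bounded away from zero.
\item $N_S=N$.
\item A term $\eta\sum_{q,l}\int_0^1\|a_l^q(t)\|^2dt$, with any $\eta>0$, is added to $G$.
\end{enumerate}

\section{Discussion}

Once the model is defined, the unconstrained proof uses only weak compactness and lower semicontinuity of the norm in a Hilbert space, and the Arzel\`a--Ascoli theorem for curves. No diffeomorphism appears in it. In the sub-Riemannian case the constraint involves the flow, so its convergence has to be checked. This follows from the same limit of curves together with uniqueness of trajectories, a familiar device in ODE theory.

The proof needs only that the losses and matrix penalties be non-negative, lower semicontinuous and coercive. It therefore also covers the penalty $\|M_q-\mathrm I\|^2$ used for the deeper architectures in \citet{LY}. The necessary conditions for optimality in that paper are derived independently of the existence theorem, and we do not revisit them.

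\section{Summary}

When FineMorphs training is written in terms of trajectories and their differences, each module has its own translation symmetry. Starting one data point at the origin in every module makes minimizing sequences bounded, and the feasibility conditions pass to the limit. This gives the existence theorem in both its unconstrained and its sub-Riemannian form. For subset training, collisions of control points are a real obstruction, which an arbitrarily small penalty on the coefficients removes.

\appendix
\numberwithin{equation}{section}

\section{Existence of a Minimizer}\label{app:existence}

\noindent{\bf Limits of trajectories.}
We work in one module and omit the index $q$. By \eqref{eq:embed} and the Cauchy--Schwarz inequality, every trajectory $z$ of $v$ satisfies
\begin{equation}\label{eq:holder}
\|z(t)-z(t')\|\le C\|v\|_{\cH}\,|t-t'|^{1/2}.
\end{equation}
We claim the following.
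\begin{enumerate}[label=(L)]
\item \emph{If $v^{(n)}\to v$ weakly in $\cH$, and $z^{(n)}$ are trajectories of $v^{(n)}$ with bounded starting points, then a subsequence of $z^{(n)}$ converges uniformly to a trajectory of $v$.}
\end{enumerate}
Indeed, $v^{(n)}$ is bounded, so \eqref{eq:holder} and the Arzel\`a--Ascoli theorem give a subsequence with a uniform limit $z$. By \eqref{eq:embed} and \eqref{eq:traj},
\[
\Big\|z^{(n)}(t)-z^{(n)}(0)-\int_0^t v^{(n)}(\tau)(z(\tau))\,d\tau\Big\|
\le C\|v^{(n)}\|_{\cH}\,\|z^{(n)}-z\|_\infty\to0 .
\]
The integral is taken along the fixed curve $z$, so it is a bounded linear function of $v^{(n)}$ with values in $\R^d$. It therefore tends to $\int_0^t v(\tau)(z(\tau))\,d\tau$, and $z$ satisfies \eqref{eq:traj}.

\bigskip
\noindent{\bf Existence: unconstrained case.}
In a feasible family, choose one module $q$ and replace $v_q$ by $b\cdot v_q$ and each $z_k^q$ by $z_k^q-b$. This preserves \eqref{eq:traj}, the differences in \eqref{eq:link} and, by (H1), the value of $G$. We can thus take a minimizing sequence of feasible families with $\zeta_1^q=0$ for every $q$.

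Along this sequence, $v_q$, $M_q$ and $\hat y_k$ are bounded, by \eqref{eq:G} and (H2). The points $\xi_k^0$ are fixed. If the $\xi_k^{q-1}$ are bounded, so are the $\zeta_k^q$ by \eqref{eq:link}, and then the $\xi_k^q$ by \eqref{eq:holder}. Hence all starting points are bounded.

Pass to a subsequence along which each $M_q$ and $\hat y_k$ converges, each $v_q$ converges weakly and, by (L), each $z_k^q$ converges uniformly to a trajectory of the limit field. Equations \eqref{eq:link} hold in the limit, so the limit family is feasible. The norms in \eqref{eq:G} are weakly lower semicontinuous and the losses are continuous, so this family is a minimizer. \qed

\bigskip
\noindent{\bf Existence: sub-Riemannian case.}
Zero fields satisfy \eqref{eq:constraint}, so the infimum is finite. The trajectories of $b\cdot v$ are those of $v$ shifted by $-b$, that is, $\bvarphi_{b\cdot v}(t)=b\cdot\bvarphi_v(t)$. By (HS1), translating a module therefore preserves \eqref{eq:constraint}. We apply the preceding argument to a constrained minimizing sequence, and need only show that its limit satisfies \eqref{eq:constraint}. Fix a module and omit $q$, so that $v^{(n)}\to v$ weakly and $\zeta^{(n)}\to\zeta$.

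For each $t$, $\bvarphi_{v^{(n)}}(t)\to\bvarphi_v(t)$ uniformly on compact sets. Otherwise, along a subsequence, there would be points $x^{(n)}\to x$ with
\[
\|\bvarphi_{v^{(n)}}(t)(x^{(n)})-\bvarphi_v(t)(x^{(n)})\|\ge\varepsilon>0 .
\]
But along a further subsequence both terms tend to $\bvarphi_v(t)(x)$, the first by (L) and uniqueness of the trajectory starting at $x$, the second by continuity.

Let $P(t)$ and $P^{(n)}(t)$ be the projections onto $W(\bvarphi_v(t),\zeta)$ and $W(\bvarphi_{v^{(n)}}(t),\zeta^{(n)})$. They are strongly continuous in $t$ by \eqref{eq:holder} and (HS2), so they preserve measurability. Set $u(t)=v(t)-P(t)v(t)$. By (HS2), $P^{(n)}(t)u(t)\to P(t)u(t)=0$, and so $P^{(n)}u\to0$ in $\cH$ by dominated convergence. Since $v^{(n)}=P^{(n)}v^{(n)}$ is bounded,
\[
\|u\|_{\cH}^2=\langle v,u\rangle_{\cH}
=\lim_{n}\langle v^{(n)},u\rangle_{\cH}
=\lim_{n}\langle v^{(n)},P^{(n)}u\rangle_{\cH}=0 .
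\]
This is \eqref{eq:constraint}. \qed

\bigskip
\noindent{\bf Application to subset training.}
We now check the three cases of Section \ref{sec:subset}, again omitting $q$. The space $W(\psi,\zeta)^\perp$ consists of the fields that vanish at the points $z_l=\psi(\zeta_l)$, $l\le N_S$, so (HS1) follows from (H1). The projection of $f$ onto $W(\psi,\zeta)$ is $\sum_lK(\cdot,z_l)a_l$, where $(a_l)$ is obtained by applying the pseudo-inverse of the Gram matrix $(K(z_k,z_l))$ to $(f(z_l))$. By \eqref{eq:embed}, the operator $K(\cdot,x):\R^d\to V$, which is the adjoint of evaluation at $x$, is Lipschitz in $x$.

In case (i), this formula is continuous wherever the control points are distinct. They are distinct along the minimizing sequence and in its limit, at all times because flows are injective. The proof above uses (HS2) only at these configurations.

In case (ii), project the fields of an unconstrained minimizer at each time. The result is measurable by the same formula, leaves the data trajectories unchanged, and has no larger norm.

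In case (iii), the coefficients are bounded in $L^2$ and are unaffected by translations. In the unconstrained argument, let them also converge weakly. Since $K(\cdot,z_l^{(n)}(t))$ converges uniformly in $t$, equation \eqref{eq:subset} passes to the weak limit, and the added term is weakly lower semicontinuous.

\section{Counterexamples}\label{app:examples}

Both examples have $m=1$, $s=r=0$, $d_1=d_Y=1$, $\Gamma_k(\hat y)=(\hat y-y_k)^2$ and $\sigma=1/\lambda$. The kernel is $K(x,x')=\kappa(x-x')$ with $\kappa(0)=1$, so that $|f(x)|\le\|f\|_V$. By translation we take $b_0=0$. Let $\mu$ be the first entry of $M_0$.

Suppose that two data points whose responses differ by $1$ leave the module at distance at most $|\mu|$. Their predictions then differ by at most $w=|\mu M_1|$, and
\begin{equation}\label{eq:nostretch}
G\ge 2\lambda w+\tfrac12\lambda^2\max(1-w,0)^2\ge2\lambda-2 .
\end{equation}
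Call parameters \emph{competitive} if they satisfy the constraint and $G<2\lambda-2$. For such parameters, $\|M_0\|,|M_1|<\sqrt2$ and $\|v\|_{\cH}<R:=\sqrt{2\lambda}$, so the flow moves no point by more than $R$. In each example we show that competitive parameters exist and can always be strictly improved. Hence there is no minimizer.

\bigskip
\noindent{\bf Non-existence: colliding control points.}
Here two control points approach each other to imitate a derivative of the kernel, a field of the type used for registration in \citet{SNDP}. Take $\kappa(x)=e^{-x^2/2}$, $N=4$, $N_S=2$, $0<\delta\le1$ and
\[
x_1=-x_2=(0,\delta),\quad x_3=-x_4=(1,0),\quad y_1=y_2=0,\quad y_3=-y_4=1 .
\]
With $M_0=(\mu,\varepsilon)$, the data enter the module at $(h_0,-h_0,\mu,-\mu)$, where $h_0=\delta\varepsilon$.

If $\varepsilon=0$, then $v(t)=a(t)\kappa(\cdot-z_1(t))$, and the gaps $z_3-z_1$ and $z_4-z_1$ both solve $\partial_tp=a(t)(\kappa(p)-1)$. Their final values are the images of $\pm\mu$ under the flow of the field $\kappa-1\le0$ at time $\int_0^1a$. They are thus displaced in the same direction, and neither crosses the equilibrium $0$. One of them ends with $|p|\le|\mu|$, so the parameters are not competitive, by \eqref{eq:nostretch}.

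For $h\ne0$, the span of $\kappa(\cdot-h)$ and $\kappa(\cdot+h)$ has the orthonormal basis
\[
e_h(x)=\kappa(x)\frac{\cosh(hx)}{\sqrt{\cosh(h^2)}},\qquad
o_h(x)=\kappa(x)\frac{\sinh(hx)}{h}\sqrt{\frac{h^2}{\sinh(h^2)}} .
\]
These functions are bounded by $1$, are even in $h$, and extend smoothly to $h=0$, with $o_0(x)=x\kappa(x)$. For $\alpha,\beta\in L^2([0,1])$, consider the system
\begin{equation}\label{eq:dipole}
\partial_tz_k=\alpha\,e_h(z_k-c)+\beta\,o_h(z_k-c),\qquad c=\frac{z_1+z_2}2,\quad h=\frac{z_1-z_2}2,
\end{equation}
on $\R^4$. The set $\{z_1=z_2\}$ is invariant, so $h$ never vanishes if $h_0\ne0$. For $\varepsilon\neq0$, the system therefore describes exactly the fields \eqref{eq:subset}, and
\[
G=\|\alpha\|_{L^2}^2+\|\beta\|_{L^2}^2+\lambda(\mu^2+M_1^2)+\lambda\varepsilon^2+\Lambda(\delta\varepsilon).
\]
Here $\Lambda(h_0)=\lambda^2\sum_k(M_1z_k(1)+b_1-y_k)^2$ is computed from \eqref{eq:dipole} with $\alpha,\beta,\mu,M_1,b_1$ fixed. This function is smooth on all of $\R$. It is also even, because changing the sign of $h_0$ exchanges $z_1$ and $z_2$.

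Take $\alpha=0$, $\beta=1$, $\mu=1$ and $b_1=0$. For $h_0=0$, system \eqref{eq:dipole} ends at $(0,0,\rho,-\rho)$ for a numerical constant $\rho>1$. With $M_1=1/\rho$, we get $G\to1+\lambda(1+\rho^{-2})$ as $\varepsilon\to0$. Fix $\lambda$ so large that this limit is less than $2\lambda-2$. Competitive parameters then exist for every $\delta$.

For competitive parameters, $\|\alpha\|_{L^2}$, $\|\beta\|_{L^2}$, $\mu$, $M_1$, the trajectories and (through the loss) $b_1$ are bounded in terms of $\lambda$ alone. Gr\"onwall's inequality, applied to the first two derivatives of \eqref{eq:dipole} with respect to $h_0$, gives $|\Lambda''|\le B$ on $[-2,2]$, with $B$ depending only on $\lambda$. Choose $\delta$ with $B\delta^2<2\lambda$. Then $\lambda\varepsilon^2+\Lambda(\delta\varepsilon)$ is even and strictly convex on $[-2,2]$. Competitive parameters have $0<|\varepsilon|<2$, so halving $\varepsilon$ strictly decreases $G$. \qed

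\bigskip
\noindent{\bf Non-existence: continuity for the supremum norm only.}
Let $g$ be smooth, even and supported in $[-\frac12,\frac12]$, with $\|g\|_{L^2}=1$. Let $V=\{g*h:h\in L^2(\R)\}$, with $\|g*h\|_V=\|h\|_{L^2}$. This space satisfies (H1), embeds in $C_0^2$, and has $\kappa=g*g$, which is supported in $[-1,1]$. Take $N=2$, $x_1=y_1=0$ and $x_2=y_2=1$. With $L=2R+4$, $\omega_j=j/(j+1)$ and $z_k=\psi(\zeta_k)$, define
\begin{align*}
\Theta(\psi,\zeta)&=\sup_{j\ge1}\ \omega_j\,(\psi-\mathrm{id})(\zeta_1+jL),\\
\ell_{\psi,\zeta}(f)&=\int_0^1f'(z_1+\tau(z_2-z_1))\,d\tau-\Theta(\psi,\zeta)f(z_1),
\end{align*}
and $W(\psi,\zeta)=\ker\ell_{\psi,\zeta}$. Hypothesis (HS1) follows by substitution.

Since $\psi-\mathrm{id}$ vanishes at infinity and is uniformly continuous, $\Theta$ is non-negative, and is continuous in $(\psi,\zeta)$ for the supremum norm on $\psi$. The functional $\ell_{\psi,\zeta}\in V^*$ is then continuous in the same sense. It is a compactly supported distribution, and is nonzero because it takes the value $1$ on $x\mapsto x-z_1$. Its convolution with $g$ is nonzero too, both Fourier transforms being entire, so it does not vanish on $V$. The projection onto $W(\psi,\zeta)$ is therefore continuous, even in operator norm, for uniform convergence on $\R$.

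Write $\theta(t)=\Theta(\bvarphi_v(t),\zeta)$, where $\zeta=(0,\mu)$. For $\mu\ne0$, the constraint reads
\begin{equation}\label{eq:gate}
\partial_t\log|z_2-z_1|=\theta\,\partial_tz_1 .
\end{equation}
Conversely, let $z_1,z_2,\theta$ be $H^1$ functions satisfying \eqref{eq:gate}, with $z_1(0)=\theta(0)=0$ and, at all times, $z_1\ne z_2$, $|z_k|\le R+2$ and $0\le\theta\le R$. Let $u(t)$ be the linear combination of $\kappa(\cdot-z_1(t))$ and $\kappa(\cdot-z_2(t))$ with $u(t)(z_k(t))=\partial_tz_k(t)$. For $j\ge1$, set
\[
c_j=jL+\theta/\omega_j,\qquad \tilde v_j(t)=u(t)+\partial_tc_j(t)\,\kappa(\cdot-c_j(t)).
\]
The two terms are supported in the disjoint intervals $[-R-3,R+3]$ and $[jL-1,jL+2R+1]$, and are orthogonal by the reproducing property. The curves $z_1$, $z_2$, $c_j$ and the constants $iL$ ($i\ge1$, $i\ne j$) are trajectories of $\tilde v_j$. Thus $\tilde v_j$ reproduces $\theta$ and satisfies the constraint, and
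\begin{equation}\label{eq:cost}
\|\tilde v_j\|_{\cH}^2=\|u\|_{\cH}^2+\omega_j^{-2}\|\partial_t\theta\|_{L^2}^2 .
\end{equation}

Apply this with $z_1=\theta=t$, $z_2=t+e^{t^2/2}$, $j=1$, $\mu=1$ and $M_1=-b_1=e^{-1/2}$. The loss vanishes and $G=E+\lambda(1+e^{-1})$, with $E$ independent of $\lambda$. Fix $\lambda$ large enough for these parameters to be competitive.

Now take any competitive parameters. By \eqref{eq:nostretch} and \eqref{eq:gate}, $\mu\ne0$ and $\theta$ is not identically zero. The field $u(t)$ built from their trajectories is an orthogonal projection of $v(t)$, so $\|v\|_{\cH}^2=\|u\|_{\cH}^2+\|v-u\|_{\cH}^2$. It vanishes at the points $\bvarphi_v(t)(jL)\ge R+4$. By the definition of $\Theta$, the function $\theta$ is absolutely continuous, with
\[
|\partial_t\theta(t)|\le\sup_{j\ge1}\ \omega_j\,\big|(v(t)-u(t))(\bvarphi_v(t)(jL))\big|
\]
almost everywhere. The terms tend to zero as $j\to\infty$, so the supremum is attained. As every $\omega_j<1$, we get $|\partial_t\theta(t)|<\|v(t)-u(t)\|_V$ wherever $\partial_t\theta(t)\ne0$, and hence $\|\partial_t\theta\|_{L^2}<\|v-u\|_{\cH}$. By \eqref{eq:cost}, for large $j$ the field $\tilde v_j$ gives the same predictions as $v$ with strictly less energy. \qed

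\end{document}
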